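# A Square-Root Law for the Gradient-Enhanced Recovery of Sparse Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sampling points are needed to recover all $s$-sparse trigonometric polynomials in $d$ variables, of bounded degree in each variable, when data errors may be amplified by a factor $s^{O(\log\log s)}$. With function values alone, the answer is $ds$ up to powers of $\log s$. For $s\le d$, we prove that with gradients it is $d\sqrt s$, again up to powers of $\log s$. Uniformly random points attain this order, and no point set does better. With $m$ directional derivatives per point and amplification $d^{O(\log s)}$, the answer is $d(\sqrt s+s/m)$ up to logarithmic factors. These results concern sample complexity, and the decoder is combinatorial. The main tool is a restricted isometry theorem in the Frobenius norm, proved by Gaussian localization of the frequencies.

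**AMS subject classifications:** 65D15, 41A63, 42A15, 60B20

**Key words:** Gradient-enhanced recovery, compressed sensing, sparse Fourier expansions, restricted isometry property, stochastic localization.

## 1 Introduction

An adjoint solver can return all $d$ partial derivatives of a quantity of interest for about the price of one more function value. This has motivated gradient-enhanced compressed sensing, both in uncertainty quantification [9, 15] and in sparse Hermite interpolation [1, 17]. For trigonometric polynomials, Xu and Zhou [17] proved that derivatives reduce the coherence of the measurement matrix. They left two questions.

- **Uniform recovery.** Do derivatives at uniformly random points also improve the restricted isometry property (RIP)?
- **Directions.** How should the directions of differentiation be chosen?

Behind both lies the question of how many sampling points derivatives can save. We answer it, up to logarithmic factors, when the degree in each variable is bounded and the sparsity does not exceed the dimension.

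### 1.1 Stable recovery of sparse trigonometric polynomials

Fix an integer $q\ge1$ and an index set
$$\{0,1\}^d\subset\Gamma\subset[-q,q]^d\cap\mathbb Z^d .$$
Let $\Pi_s(\Gamma)$ consist of the polynomials $f(x)=\sum_{k\in\Gamma}c_ke^{ik\cdot x}$ with at most $s$ nonzero coefficients. Integrals over $[-\pi,\pi)^d$ are normalized, so $\|f\|_2=\|c\|_2$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $q$.

**Definition 1.1.** Let $\kappa\ge1$. A finite family $\mathcal L$ of linear functionals is *$\kappa$-stable on $\Pi_s(\Gamma)$* if
$$\|f\|_2\le\kappa\max_{\ell\in\mathcal L}|\ell(f)|\qquad\text{for all }f\in\Pi_s(\Gamma). \tag{1.1}$$

This is the lower half of a restricted isometry, and it characterizes stable recovery. Suppose that $\mathcal L$ is $\kappa$-stable on $\Pi_{2s}(\Gamma)$, that $f\in\Pi_s(\Gamma)$, and that $|y_\ell-\ell(f)|\le\eta$ for all $\ell$. Then
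$$f^\#\in\operatorname*{argmin}_{g\in\Pi_s(\Gamma)}\ \max_{\ell\in\mathcal L}|\ell(g)-y_\ell| \tag{1.2}$$
satisfies $\|f-f^\#\|_2\le2\kappa\eta$. Conversely, if some decoder has error at most $\kappa\eta$ on $\Pi_s(\Gamma)$ for every $\eta>0$, then (1.1) follows by giving it zero data for both $f$ and $-f$.

For points $z_1,\dots,z_N$ and $T\subset\Gamma$, write $\Phi_T=[e^{ik\cdot z_j}]_{j\le N,\,k\in T}$. Since $\log\#\Gamma$ is of order $d$, the RIP theory [10, 16] gives stability from $ds\log^{O(1)}s$ function values.

### 1.2 Our contribution

We consider two kinds of data.

- **Problem 1:** The value and all first partial derivatives are known at each point.
- **Problem 2:** The value and $m$ derivatives along unit vectors are known at each point. The vectors may depend on the point.

Let $4\le s\le d$. For Problem 1, we show in Theorems 3.1 and 3.2 that
$$N\ge C\,d\sqrt s\,\log^6 s$$
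uniformly random points give stability with $\kappa=s^{C\log\log s}$, with high probability. For $\Gamma=\{0,1\}^d$ the constant $\kappa$ is polynomial in $s$. Conversely, $\kappa$-stability at any points requires
$$N\ge\frac{c\,d\sqrt s}{\log(s\kappa)}\quad\text{with gradients},\qquad N\ge\frac{c\,ds}{\log(s\kappa)}\quad\text{without them}.$$
In this sense a gradient is worth $\sqrt s$ function values, although it has $d$ entries.

For Problem 2, random directions give $\kappa=d^{C\log s}$ from $Cd(\sqrt s+s/m)\log^6s$ points, which is optimal up to logarithmic factors (Theorem 4.1). Thus $\sqrt s$ directions per point already give the full saving. It is essential to vary them: if the same $m\le cd/\log(d\kappa)$ directions are used at every point, then $cds/\log(d\kappa)$ points are needed.

The usual two-sided RIP constant cannot detect this saving (Proposition 3.1). We use a different property of $\Phi_T$. If the gradient of $f$ spans $r$ dimensions and is small at all sampling points, then $\Phi_T$ has $r$ small singular values. Theorem 2.1 bounds the *sum* of the squared deviations from one of all singular values of $\Phi_T/\sqrt N$. For $s\le d$, it excludes $r$ small singular values once $N$ is about $ds/r$. If the gradient spans fewer than $r$ dimensions, there are few possible supports, and about $dr$ points suffice. The two cases balance at $r=\sqrt s$.

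### 1.3 Related work

The papers [9, 15, 17] compare coherence parameters or null spaces with and without derivatives. Adcock and Sui [1] obtain error bounds in a Sobolev norm from the same order of sampling points that function values need for an $L^2$ bound. None of these works shows a saving by a power of $s$. Derivatives also speed up sparse interpolation in exact arithmetic [11], where stability is not at issue.

The RIP theorems of Rudelson and Vershynin [16] and Haviv and Regev [10] bound the largest deviation of a singular value. For $s\le d$, Theorem 2.1 bounds the Euclidean norm of all the deviations with the same number of rows, apart from powers of $\log s$. The benefit of rank in joint sparse recovery is known [6, 12], but those analyses do not give a rank-dependent stability bound for all supports of a Fourier matrix at once. The fusion frame bounds of [3] use subgaussian matrices and gain from incoherent subspaces, whereas the vectors $(1,k)$ can be almost parallel.

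We borrow the decomposition of a measure into Gaussian tilts from Eldan's stochastic localization [8], in the Gaussian channel form of El Alaoui and Montanari [7]. Lemma 3.1 is a lower bound for the Mahler measure. Bounds exponential in $s$ hold without degree restrictions [2], and Lovett and Zhang [13] proved an inequality of a similar shape for sparse functions on the Boolean cube. Our lower bounds start from the classical pigeonhole argument of Siegel's lemma.

### 1.4 Organization

Section 2 proves the restricted isometry theorem. Sections 3 and 4 treat Problems 1 and 2. Section 5 lists what remains open.

## 2 Singular value analysis of the interpolation matrix

In this section $s\ge2$, and all constants are absolute. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are extended by zeros, and $\circ$ is the entrywise product.

### 2.1 Preliminary results

Every real matrix of rank $r$ has $r$ columns such that each column is a combination of them with coefficients in $[-1,1]$. Indeed, choose columns of maximal volume and apply Cramer's rule.

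Let $T\subset\Gamma$ with $1\le\#T\le s$, and consider the matrix whose rows are the elements of $T$. We call $I\subset\{1,\dots,d\}$ a *spanning set* for $T$ if $\#I\le s$ and each column is a combination of the columns in $I$ with coefficients in $[-1,1]$. Such a set exists. It is also spanning for every nonempty subset of $T$, and the restriction $k\mapsto k_I$ is injective on $T$.

**Definition 2.1.** The set $T$ is *$r$-flat* if, for some spanning set $I$, all the vectors $k_I$ with $k\in T$ lie within Euclidean distance $1/(4\sqrt s)$ of a linear subspace of dimension at most $r$.

**Lemma 2.1.** *For every integer $r\ge1$, there are at most $(41qr)^{r(d+s)}$ $r$-flat sets.*

*Proof.* List $T$ as the rows of an $s\times d$ matrix $K$, with repetitions if necessary. The errors in Definition 2.1 have $\ell_1$ norm at most $1/4$. Hence $K$ is entrywise within $1/4$ of a matrix of rank at most $r$. By the maximal volume argument, that matrix equals $UB$ with $U\in[-2q,2q]^{s\times r}$ and $B\in[-1,1]^{r\times d}$.

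Round $U$ to the nearest multiples of $1/(10r)$, and $B$ to the nearest multiples of $1/(20qr)$. The entries of the product change by at most $1/10$, so the rounded factors determine the integer matrix $K$. Each of their $r(d+s)$ entries has at most $40qr+1$ possible values. □

For positive semidefinite matrices, the Bures distance is
$$\beta(P,Q)=\min\{\|X-Y\|_F:\ XX^*=P,\ YY^*=Q\}.$$
It is a continuous, unitarily invariant metric, given by $\beta(P,Q)^2=\operatorname{tr}P+\operatorname{tr}Q-2\operatorname{tr}(P^{1/2}QP^{1/2})^{1/2}$; see [4]. In particular $\beta(P,Q)\le\|P^{1/2}-Q^{1/2}\|_F$, with equality if $P$ and $Q$ commute. Placing factors side by side shows that $\beta^2$ is jointly convex:
$$\beta(\mathbb EP,\mathbb EQ)^2\le\mathbb E\,\beta(P,Q)^2. \tag{2.1}$$

**Lemma 2.2.** *Let $\psi_1,\dots,\psi_N$ be independent random unit vectors in $\mathbb C^s$, and let $P=N^{-1}\sum_j\psi_j\psi_j^*$. Then $\mathbb E\,\beta(P,\mathbb EP)^2\le s/N$.*

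*Proof.* The $\psi_j$ lie almost surely in the range of $Q=\mathbb EP$. Restricting to that range, we may assume that $Q$ is invertible. If $Pu=au$ and $Qv=bv$, then
$$u^*(P-Q)v=(\sqrt a+\sqrt b)\,u^*(P^{1/2}-Q^{1/2})v.$$
Summing over orthonormal eigenbases gives $\|P^{1/2}-Q^{1/2}\|_F\le\|(P-Q)Q^{-1/2}\|_F$. By independence,
$$\mathbb E\|(P-Q)Q^{-1/2}\|_F^2\le\frac1{N^2}\sum_j\mathbb E\,\psi_j^*Q^{-1}\psi_j\le\frac sN .\qquad\square$$

### 2.2 Restricted isometry in the Frobenius norm

**Theorem 2.1.** *Let $0<\delta\le1$, $0<\epsilon<1$ and $L=\log(2qs/\delta)$. Let $z_1,\dots,z_N$ be independent and uniform on $[-\pi,\pi)^d$, where*
$$N\ge C\delta^{-2}\big(d+s+\log(1/\epsilon)\big)L^6. \tag{2.2}$$
*With probability at least $1-\epsilon$, every $T\subset\Gamma$ with $1\le\#T\le s$ satisfies*
$$\sum_{i=1}^{\#T}\Big(\sigma_i\big(\Phi_T/\sqrt N\big)-1\Big)^2\le\delta^2\,\#T. \tag{2.3}$$

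We prove a weighted version. For a probability vector $p$ on $T$ and $Z=(z_1,\dots,z_N)$, set
$$\psi_p(z)=(\sqrt{p_k}\,e^{ik\cdot z})_{k\in T},\qquad G_p(Z)=\frac1N\sum_j\psi_p(z_j)\psi_p(z_j)^*,\qquad b(p)=\beta(G_p(Z),\operatorname{diag}p).$$
If $p$ is uniform, the left side of (2.3) equals $\#T\cdot b(p)^2$.

The obvious factorizations show that $\beta(G_p,G_{p'})$ and $\beta(\operatorname{diag}p,\operatorname{diag}p')$ are both at most $\|\sqrt p-\sqrt{p'}\|_2$. Since $b$ vanishes at point masses, we obtain
$$|b(p)-b(p')|\le2\|p-p'\|_1^{1/2},\qquad b(p)^2\le8\big(1-\max_kp_k\big). \tag{2.4}$$

For a real matrix $A$ with $d$ columns, let $R_A=[e^{-\|A(k-l)\|_2^2}]_{k,l\in T}$. The next lemma shows that damping $G_p$ by $R_A$ changes it little. The lemma after it writes the damped matrix as an average over more concentrated weights.

**Lemma 2.3.** *Fix $p$ and $A$ with $A\operatorname{Cov}(p)A^\top\preceq\lambda\,\mathrm{Id}$. For $u>0$, with probability at least $1-2e^{-u}$,*
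$$\beta\big(G_p(Z),R_A\circ G_p(Z)\big)\le2t,\qquad t=\sqrt{s/N}+\sqrt{2\lambda u/N}.$$

*Proof.* Let $W=(w_1,\dots,w_N)$ consist of standard Gaussian vectors, independent of each other and of $Z$. Put $z_j'=z_j+A^\top w_j$ modulo $2\pi$, and let $S=[e^{-\|A(k-l)\|_2^2/2}]$. Then
$$\mathbb E_WG_p(Z')=S\circ G_p(Z).$$

Let $\bar k$ be the mean of $p$. We have $G_p(Z')=X(W)X(W)^*$, where
$$X(W)_{kj}=\sqrt{p_k/N}\;e^{i(k-\bar k)\cdot(z_j+A^\top w_j)}.$$
The covariance assumption gives $\|X(W)-X(\tilde W)\|_F^2\le(\lambda/N)\|W-\tilde W\|_2^2$. Thus, for fixed $Z$, the quantity $\beta(G_p(Z'),S\circ G_p(Z))$ is a $\sqrt{\lambda/N}$-Lipschitz function of $W$. Its mean is at most $\sqrt{s/N}$ by Lemma 2.2.

An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $a\sqrt{2u}$ with probability at most $e^{-u}$ [5, Theorem 5.6]. Moreover, $(Z,Z')$ and $(Z',Z)$ have the same law. So, with probability at least $1-2e^{-u}$, both
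$$\beta\big(G_p(Z'),S\circ G_p(Z)\big)\le t\qquad\text{and}\qquad\beta\big(G_p(Z),S\circ G_p(Z')\big)\le t.$$

The map $P\mapsto S\circ P$ is the average of the conjugations by $\operatorname{diag}(e^{iAk\cdot w})$. By (2.1), it does not increase $\beta$. Apply it to the first inequality, and use $S\circ S=R_A$ and the triangle inequality. □

**Lemma 2.4.** *Let $k\sim p$ and $\xi=\sqrt8\,Ak+g$, where $g$ is an independent standard Gaussian vector. Let $p^\xi$ be the conditional law of $k$ given $\xi$. For every $Z$,*
$$b(p)\le\beta(G_p,R_A\circ G_p)+\big(\mathbb E_\xi\,b(p^\xi)^2\big)^{1/2}. \tag{2.5}$$
*Moreover,*
$$\mathbb E_\xi\operatorname{tr}\big(A\operatorname{Cov}(p^\xi)A^\top\big)\le2\log(2s). \tag{2.6}$$

*Proof.* Put $a_k=\sqrt8\,Ak$, and let $\varphi$ be the standard Gaussian density. By Bayes' formula,
$$\mathbb E\sqrt{p^\xi_kp^\xi_l}=\sqrt{p_kp_l}\int\sqrt{\varphi(\xi-a_k)\varphi(\xi-a_l)}\,d\xi=\sqrt{p_kp_l}\,(R_A)_{kl}.$$
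Hence $\mathbb EG_{p^\xi}=R_A\circ G_p$ and $\mathbb E\operatorname{diag}p^\xi=\operatorname{diag}p$. Now (2.1) gives (2.5).

Let $\hat k\in T$ minimize $\|\xi-a_{\hat k}\|_2$. Then $\|a_{\hat k}-a_k\|_2^2\le2\langle g,a_{\hat k}-a_k\rangle$. Given $k$, it follows that $\|a_{\hat k}-a_k\|_2^2\le4\max_lg_l^2$ for at most $s$ standard normal variables $g_l$. Since $\mathbb Ee^{g_l^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\max_lg_l^2\le4\log(2s)$. Therefore $\mathbb E\|A(\hat k-k)\|_2^2\le2\log(2s)$. The conditional mean minimizes the mean square error, which proves (2.6). □

*Proof of Theorem 2.1.* Note that $e^L\ge4$. Set $\tau=e^{-30L}$ and $\eta=\sqrt\tau/(4s)$. For a probability vector $p$ and a spanning set $I$ of its support, define
$$\Sigma_p=\operatorname{Cov}_p(k_I),\qquad\rho(p)=\operatorname{tr}\big(\Sigma_p(\Sigma_p+\eta^2\mathrm{Id})^{-1}\big),\qquad\Psi(p)=\log\det(\mathrm{Id}+\Sigma_p/\eta^2).$$
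The number $\rho(p)\le s$ is an effective rank. The idea is that the concentration in Lemma 2.3 and the logarithm of the number of possible supports are both proportional to $\rho$.

*Step 1: Bounds on $\Psi$.* Distinct frequencies in the support have distinct integer restrictions $k_I$. Hence, for independent $k,l\sim p$,
$$\operatorname{tr}\Sigma_p=\tfrac12\mathbb E\|k_I-l_I\|_2^2\ge\tfrac12\big(1-\max_kp_k\big). \tag{2.7}$$
It follows that $\Psi(p)\ge\log(1+\operatorname{tr}\Sigma_p/\eta^2)\ge1-\max_kp_k$.

Each eigenvalue $x$ of $\Sigma_p/\eta^2$ satisfies $1+x\le1+16q^2s^3/\tau\le e^{34L}$. Also $\log(1+x)\le(1+\log(1+x))\,x/(1+x)$. Together with (2.4), this yields
$$b(p)^2\le8\Psi(p),\qquad\Psi(p)\le35L\,\rho(p). \tag{2.8}$$

*Step 2: A union bound.* Call $(p,I)$ a *grid pair* if $p$ has between $2$ and $s$ support points in $\Gamma$, the set $I$ is spanning for this support, and $p_k=n_k/\sum_ln_l$ with integers $n_k\ge0$ satisfying $\sum_ln_l\le1/\tau$.

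The nonzero weights of a grid pair are at least $\tau$. By (2.7), $\operatorname{tr}\Sigma_p\ge\tau/2\ge\eta^2$, so $\rho=\rho(p)\ge1/2$. Put $r=\lfloor2\rho\rfloor+1\le4\rho$.

At most $r-1$ eigenvalues of $\Sigma_p$ exceed $\eta^2$. Let $P$ project onto the remaining eigenspaces. Then $\sum_kp_k\|P(k_I-\bar k_I)\|_2^2\le s\eta^2$, so on the support
$$\|P(k_I-\bar k_I)\|_2\le\eta\sqrt{s/\tau}=\frac1{4\sqrt s}.$$
Taking the span of $\bar k_I$ and the leading eigenvectors shows that the support is $r$-flat. Since $r\le2s+1$, Lemma 2.1 bounds the number of grid pairs with a given $r$ by
$$(41qr)^{r(d+s)}\,2^d\,\tau^{-s}\le e^{C_1r(d+s)L}.$$

To each grid pair attach the linear map
$$Ak=\sqrt{4L/\rho}\;(\Sigma_p+\eta^2\mathrm{Id})^{-1/2}k_I .$$
Apply Lemma 2.3 with $\lambda=4L/\rho$ and $u=r\big(C_1(d+s)L+\log(4/\epsilon)\big)$. The failure probabilities sum to at most $2\sum_{r\ge1}(\epsilon/4)^r<\epsilon$. Since $r\le4\rho$, the rank cancels in the product $\lambda u$. Thus, with probability at least $1-\epsilon$, all grid pairs satisfy
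$$\beta(G_p,R_A\circ G_p)\le\Delta:=C_2L\sqrt{\frac{d+s+\log(1/\epsilon)}N}. \tag{2.9}$$
Fix points $Z$ with this property.

*Step 3: Decay of $\Psi$.* For a grid pair, (2.6) gives $\mathbb E\operatorname{tr}\big((\Sigma_p+\eta^2\mathrm{Id})^{-1}\Sigma_{p^\xi}\big)\le\rho/2$. The concavity of $\log\det$ and (2.8) imply
$$\mathbb E\Psi(p^\xi)\le\Psi(p)+\mathbb E\operatorname{tr}\big((\Sigma_p+\eta^2\mathrm{Id})^{-1}(\Sigma_{p^\xi}-\Sigma_p)\big)\le\Psi(p)-\frac\rho2\le\Big(1-\frac1{70L}\Big)\Psi(p). \tag{2.10}$$

*Step 4: Iteration.* Fix $T$ and a spanning set $I$. Put $\gamma=1-1/(140L)$ and $\Delta'=\Delta+3\sqrt{s\tau}$. We claim that for every $n\ge0$ and every probability vector $p$ on $T$,
$$b(p)\le n\Delta'+\sqrt{8\gamma^n\Psi(p)}. \tag{2.11}$$

The case $n=0$ is (2.8). Assume the claim for $n$. Given $p$, let $p'$ be the probability vector proportional to $(\lfloor p_k/\tau\rfloor)_k$. Then $\|p-p'\|_1\le2s\tau$ and $p'\le p/(1-s\tau)$. The latter implies $\Sigma_{p'}\preceq\Sigma_p/(1-s\tau)$. Consequently,
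$$b(p)\le b(p')+3\sqrt{s\tau},\qquad\Psi(p')\le\Psi(p)/(1-s\tau).$$

If $p'$ is a point mass, then $b(p)\le\Delta'$ and the claim holds. Otherwise $(p',I)$ is a grid pair. Since $s\tau\le1/(140L)$, (2.10) gives $\mathbb E\Psi((p')^\xi)\le\gamma\Psi(p)$. By (2.5), (2.9), the induction hypothesis and Minkowski's inequality,
$$b(p)\le\Delta'+\big(\mathbb E\,b((p')^\xi)^2\big)^{1/2}\le(n+1)\Delta'+\sqrt{8\gamma^{n+1}\Psi(p)}.$$
This proves (2.11).

Take $n=\lceil1260L^2\rceil$. Then $\gamma^n\le e^{-9L}$ and $\Psi(p)\le35Ls$, so the square root in (2.11) is at most $\delta/2$. Also $3n\sqrt{s\tau}\le\delta/4$, and (2.2) gives $n\Delta\le\delta/4$. Hence $b(p)\le\delta$. Taking $p$ uniform proves (2.3). □

## 3 Stability analysis for Problem 1

### 3.1 The upper bound

**Theorem 3.1.** *Let $s\ge4$ and $0<\epsilon<1$. Let $z_1,\dots,z_N$ be independent and uniform on $[-\pi,\pi)^d$, where*
$$N\ge C\sqrt s\,\big(d+s+\log(1/\epsilon)\big)\log^6s. \tag{3.1}$$
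*With probability at least $1-\epsilon$, the values and first partial derivatives at these points are $\kappa$-stable on $\Pi_s(\Gamma)$ with $\kappa=s^{C\log\log s}$. If $\Gamma=\{0,1\}^d$, one may take $\kappa=48s^{13/4}$.*

We first show that a sparse polynomial of bounded degree cannot be very small on most of the torus.

**Lemma 3.1.** *Let $s\ge4$ and $f\in\Pi_s(\Gamma)$. For uniform $z$,*
$$\mathbb P\big(|f(z)|\ge\theta\|f\|_2\big)\ge1/2,\qquad\theta=s^{-C\log\log s}.$$
*If $\Gamma=\{0,1\}^d$, one may take $\theta=s^{-3/2}$.*

*Proof.* Normalize $\|f\|_2=1$, so that $|f|\le\sqrt s$. If $\int\log|f|\ge-D$, then $|f|\ge e^{-2D}/\sqrt s$ on a set of measure at least $1/2$. It therefore suffices to bound $D$.

For $\Gamma=\{0,1\}^d$, Jensen's formula $\int\log|a+be^{it}|=\log\max(|a|,|b|)$ and induction on $d$ give $\int\log|f|\ge\log\max_k|c_k|\ge-\frac12\log s$.

In general, let $D_n$ be the supremum of $-\int\log|f|$ over normalized $s$-sparse $f$ with frequencies in $[-q,q]^n$. Thus $D_0=0$. For such an $f$ and a coordinate $a$, let $w_a(t)$ be the mean of $|f|^2$ on $\{x_a=t\}$. Fixing $x_a$ does not increase the number of terms, so
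$$-\int\log|f|\le D_{n-1}-\frac12\int\log w_a. \tag{3.2}$$

The function $w_a$ is a nonnegative trigonometric polynomial with mean one and degree at most $2q$. Mahler's inequality [14] bounds each coefficient of an algebraic polynomial $h$ of degree $\nu$ by $2^\nu\exp\int\log|h(e^{it})|$. Hence $-\int\log w_a\le4q\log2$. When $\|w_a-1\|_\infty\le1/2$, we can instead use $\log(1+x)\ge x-x^2$. In both cases,
$$-\int\log w_a\le C\|w_a-1\|_\infty^2. \tag{3.3}$$

Put $p_k=|c_k|^2$. Partition the support into its intersections $F$ with lines parallel to the $a$th axis, and set
$$\omega_F=1-\max_{k\in F}\frac{p_k}{p(F)},\qquad\zeta_a=\sum_Fp(F)\sqrt{\omega_F}\le1.$$
Each $F$ has at most $2q+1$ elements, and distinct $k,l\in F$ satisfy $|c_kc_l|\le p(F)\sqrt{\omega_F}$. Expanding $w_a$ therefore gives
$$\|w_a-1\|_\infty\le C\zeta_a. \tag{3.4}$$

Let $\chi(x)=x^2\log(e^3/x^2)$, which is convex on $[0,1]$. The conditional law on $F$ has entropy at least $\omega_F\log(1/\omega_F)$. This is at least $c\chi(\sqrt{\omega_F})$, because $\omega_F\le2q/(2q+1)$. For $k\sim p$, Jensen's inequality and the chain rule for entropy give
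$$c\sum_a\chi(\zeta_a)\le\sum_aH\big(k_a\mid(k_b)_{b\ne a}\big)\le H(k)\le\log s.$$
So, when $n\ge\log s$, some coordinate satisfies
$$\zeta_a^2\le\frac{C\log s}{n\log(en/\log s)}.$$
When $n>s$, every coordinate outside a spanning set has $\zeta_a=0$. Using the best coordinate in (3.2)–(3.4) at each step, we conclude that
$$D_d\le C\log s+\sum_{\log s<n\le s}\frac{C\log s}{n\log(en/\log s)}\le C\log s\,\log\log s.\qquad\square$$

For $0<\eta\le1$, let $\mathcal F(r,\eta)$ consist of the polynomials whose frequencies lie in an $r$-flat set and whose coefficients belong to $\eta(\mathbb Z+i\mathbb Z)$ and have modulus at most one. By Lemma 2.1,
$$\log\#\mathcal F(r,\eta)\le r(d+s)\log(41qr)+2s\log(3/\eta). \tag{3.5}$$
Let $\mathcal E$ be the event that the conclusion of Theorem 2.1 holds with $\delta^2=1/(4\sqrt s)$.

**Lemma 3.2.** *Let $f\in\Pi_s(\Gamma)$ have norm one and support $T$. Choose a spanning set $I$ and put $X_f=[c_kk_a]_{k\in T,\,a\in I}$. Let $r\ge\sqrt s$ be an integer.*

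(i) *If $\sigma_r(X_f)<\eta$, there is $g\in\mathcal F(r,\eta)$ such that the coefficients of $f-g$ have $\ell_1$ norm at most $4s^{3/2}\eta$.*

(ii) *If $\sigma_r(X_f)\ge\eta$ and $\mathcal E$ holds, then at least $Nr/(8s)$ indices $j$ satisfy*
$$\sum_{a\in I}|\partial_af(z_j)|^2\ge\eta^2r/8.$$

*Proof.* (i) The matrix $X_f^*X_f=\sum_k|c_k|^2k_Ik_I^\top$ is real. Let $E$ be the real span of its eigenvectors with eigenvalue at least $\eta^2$. Then $\dim E<r$, and $|c_k|\operatorname{dist}(k_I,E)\le\eta$ for all $k\in T$. The frequencies with $|c_k|\ge4\sqrt s\,\eta$, if there are any, therefore form an $r$-flat set.

Discard the other terms. Round the real and imaginary parts of the remaining coefficients toward zero to multiples of $\eta$. Each coefficient changes by at most $4\sqrt s\,\eta$.

(ii) Let the columns of $U$ be the first $r$ left singular vectors of $X_f$, and put $B=(\Phi_T^*\Phi_T/N)^{1/2}$. On $\mathcal E$ we have $\|B-\mathrm{Id}\|_F^2\le\sqrt s/4\le r/4$. Hence
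$$\|\Phi_TU\|_F=\sqrt N\,\|BU\|_F\ge\sqrt{Nr}/2.$$
Each row of $\Phi_TU$ has squared norm at most $s$. So at least $Nr/(8s)$ rows have squared norm at least $r/8$. The $j$th row of $\Phi_TX_f$ is $-i(\partial_af(z_j))_{a\in I}$, and its norm is at least $\eta$ times that of the $j$th row of $\Phi_TU$. □

*Proof of Theorem 3.1.* Set
$$r_0=\lceil\sqrt s\rceil,\qquad\eta_0=\theta/(16s^{3/2}).$$
By (3.1) and Theorem 2.1, $\mathbb P(\mathcal E)\ge1-\epsilon/3$.

Let $\mathcal E'$ be the event that $\max_j|g(z_j)|\ge\theta\|g\|_2$ for all $g\in\mathcal F(r_0,\eta_0)$. By Lemma 3.1, it fails with probability at most $2^{-N}\#\mathcal F(r_0,\eta_0)$. This is at most $\epsilon/3$ by (3.1) and (3.5).

Assume both events, and let $f\in\Pi_s(\Gamma)$ have norm one. If $\sigma_{r_0}(X_f)<\eta_0$, the polynomial $g$ of Lemma 3.2(i) satisfies $\|f-g\|_\infty\le\theta/4$ and $\|g\|_2\ge1/2$. Therefore
$$\max_j|f(z_j)|\ge\theta/4. \tag{3.6}$$
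Otherwise, Lemma 3.2(ii) and $\#I\le s$ give
$$\max_{j,a}|\partial_af(z_j)|\ge\eta_0\sqrt{r_0/(8s)}\ge\eta_0/(3s^{1/4}).$$
In both cases (1.1) holds with $\kappa=48s^{7/4}/\theta$. □

### 3.2 The lower bound

**Theorem 3.2.** *Let $4\le s\le2^{d/2}$, and let $z_1,\dots,z_N$ be arbitrary.*

(i) *If the values and first partial derivatives at these points are $\kappa$-stable on $\Pi_s(\Gamma)$, then $N\ge cd\sqrt s/\log(s\kappa)$.*

(ii) *If the values alone are $\kappa$-stable on $\Pi_s(\Gamma)$, then $N\ge cds/\log(s\kappa)$.*

**Lemma 3.3.** *Let $\Lambda\subset\mathbb Z^d$ be finite, let $h\ge1$ be an integer with $h^2\le\#\Lambda$, and let $0<\delta\le1\le B$. Suppose that $n$ linear functionals are bounded in modulus by $B$ on each $e^{ik\cdot x}$ with $k\in\Lambda$. If*
$$4n\log(5hB/\delta)<h\log\#\Lambda,$$
*then there is a polynomial with between $2$ and $2h$ frequencies, all in $\Lambda$, and coefficients $\pm1$, on which every functional has modulus at most $\delta$.*

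*Proof.* There are $\binom{\#\Lambda}h\ge(\#\Lambda)^{h/2}$ sums of $h$ distinct exponentials. The real and imaginary parts of their data lie in $[-hB,hB]^{2n}$. This cube is covered by at most $(5hB/\delta)^{2n}$ cubes of side $\delta/2$. Two of the sums have their data in the same small cube, and we take their difference. □

*Proof of Theorem 3.2.* For (ii), take $\Lambda=\{0,1\}^d$, $h=\lfloor s/2\rfloor$, $B=1$ and $\delta=1/\kappa$. The polynomial of Lemma 3.3 would violate (1.1). Hence $4N\log(5h\kappa)\ge hd\log2$.

For (i), take $h=\lfloor\sqrt s/2\rfloor$ and $\delta=1/(\kappa\sqrt s)$. Suppose that
$$4N\log(5h/\delta)<h\lfloor d/2\rfloor\log2.$$
Apply Lemma 3.3 to the function values, separately on two disjoint blocks of $\lfloor d/2\rfloor$ variables, with frequencies having entries $0$ and $1$. We obtain $g_1$ and $g_2$, both of modulus at most $\delta$ at every $z_j$.

The product $f=g_1g_2$ has at most $4h^2\le s$ frequencies, all in $\{0,1\}^d$, and $\|f\|_2\ge2$. However,
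$$|f(z_j)|\le\delta^2\le1/\kappa,\qquad|\partial_af(z_j)|\le2h\delta\le1/\kappa$$
for all $j$ and $a$. This contradicts (1.1). □

Theorem 3.1 with sparsity $2s$, together with Theorem 3.2(ii), gives the following comparison.

**Corollary 3.1.** *Let $4\le s\le d$, and draw $N=\lceil Cd\sqrt s\log^6s\rceil$ independent uniform points. With probability at least $1-e^{-d}$, the decoder (1.2) recovers every $f\in\Pi_s(\Gamma)$ with error at most $s^{C\log\log s}\eta$ from values and partial derivatives of accuracy $\eta$. For function values alone at any $N$ points, every stability constant on $\Pi_s(\Gamma)$ is at least $s^{-1}\exp(c\sqrt s/\log^6s)$.*

### 3.3 The two-sided RIP constant

For $\alpha\ge0$, let $\tilde\Phi_\alpha$ be the weighted gradient-enhanced matrix of [17] with normalized columns
$$\frac{(e^{ik\cdot z_j})_{j\le N}}{\sqrt N}\otimes\frac{(1,i\alpha k)}{\sqrt{1+\alpha^2\|k\|_2^2}},\qquad k\in\Gamma.$$
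Write $\delta_s$ for the RIP constant of order $s$. Derivatives never increase it, but it stays large until $N$ is of order $ds$.

**Proposition 3.1.** *For any points, $\delta_s(\tilde\Phi_\alpha)\le\delta_s(\tilde\Phi_0)$. If $d\ge8$, $6\le s\le2^{d/2}$ and $\delta_s(\tilde\Phi_\alpha)<1$, then $N>\frac3{16}s\lfloor d/8\rfloor$.*

*Proof.* Passing from $\tilde\Phi_0$ to $\tilde\Phi_\alpha$ multiplies each Gram matrix entrywise by a positive semidefinite matrix with unit diagonal. This operation fixes the identity and, by Schur's theorem, does not increase the operator norm. The first claim follows.

Let $n=\min(N,\lfloor d/8\rfloor)$, and divide the circle into six equal arcs. At least $2^{d-1}$ vectors in $\{0,1\}^d$ have $d/2$ or more ones. Since $2^{d-1}6^{-n}\ge2^{d/2}$, we can choose $s$ of them such that, for each $j\le n$, the phases $k\cdot z_j$ lie in one arc.

Their second tensor factors have inner product at least $1/\sqrt2$ with the unit vector along $(1,i\alpha,\dots,i\alpha)$. Hence the sum of these $s$ columns has squared norm at least $\frac nN\cdot\frac{s^2}2\cos^2\frac\pi6$. It follows that $2>1+\delta_s\ge3ns/(8N)$. As $s\ge6$, this excludes $n=N$ and proves the second claim. □

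## 4 Stability analysis for Problem 2

The data are now $f(z_j)$ and $D_{v_{j,t}}f(z_j)=v_{j,t}\cdot\nabla f(z_j)$, for $j\le N$ and $t\le m$, with unit vectors $v_{j,t}\in\mathbb R^d$.

**Theorem 4.1.** *Let $4\le s\le d$, $1\le m\le d$ and $0<\epsilon<1$.*

(i) *Let the points be uniform on $[-\pi,\pi)^d$ and the directions uniform on $\{\pm d^{-1/2}\}^d$, all independent. If*
$$N\ge C\Big(\sqrt s+\frac sm\Big)\big(d+\log(1/\epsilon)\big)\log^6s,$$
*then with probability at least $1-\epsilon$ the data are $d^{C\log s}$-stable on $\Pi_s(\Gamma)$.*

(ii) *For any points and directions, $\kappa$-stability on $\Pi_s(\Gamma)$ implies*
$$N\ge\frac{c\,d\,(\sqrt s+s/m)}{\log(d\kappa)}.$$

(iii) *If the directions do not depend on $j$ and $m\le cd/\log(d\kappa)$, then $\kappa$-stability on $\Pi_s(\Gamma)$ implies $N\ge cds/\log(d\kappa)$.*

*Proof.* (i) The events $\mathcal E$ and $\mathcal E'$ of Section 3 hold together with probability at least $1-2\epsilon/3$. Condition on such points. Put
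$$r_\nu=2^\nu r_0,\qquad\eta_\nu=\eta_0(48qd^3)^{-\nu}.$$

Consider $\nu\ge1$ with $r_\nu\le2s$. Call $g\in\mathcal F(r_\nu,\eta_\nu)$ *visible* if $\|\nabla g(z_j)\|_2\ge\eta_{\nu-1}/4$ for at least $Nr_\nu/(16s)$ indices $j$. This property does not depend on the directions.

For $x\in\mathbb C^d$ and a random direction $v$, we have $\mathbb E|v\cdot x|^2=\|x\|_2^2/d$ and $\mathbb E|v\cdot x|^4\le3\|x\|_2^4/d^2$. The Paley–Zygmund inequality gives $\mathbb P(|v\cdot x|\ge\|x\|_2/\sqrt{2d})\ge1/12$. Hence a fixed visible $g$ satisfies
$$\max_{j,t}|D_{v_{j,t}}g(z_j)|\ge\frac{\eta_{\nu-1}}{6\sqrt d} \tag{4.1}$$
except with probability at most $\exp(-mNr_\nu/(192s))$.

Since $\nu\le\log_2s$, $r_\nu\ge\sqrt s$ and $s\le d$, (3.5) gives
$$\log\#\mathcal F(r_\nu,\eta_\nu)\le Cr_\nu d\log s+Cs\log s\log d\le Cr_\nu d\log s.$$
By the assumption on $N$, with probability at least $1-\epsilon/3$ the bound (4.1) holds for all these $\nu$ and all visible $g$.

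Now let $f\in\Pi_s(\Gamma)$ have norm one. Let $\nu\ge0$ be the first index with $\sigma_{r_\nu}(X_f)<\eta_\nu$. It exists and satisfies $r_\nu\le2s$, because $X_f$ has rank at most $s$. If $\nu=0$, then (3.6) holds.

If $\nu\ge1$, Lemma 3.2(i) provides $g\in\mathcal F(r_\nu,\eta_\nu)$ with
$$\sup_x\|\nabla(f-g)(x)\|_2\le4q\sqrt d\,s^{3/2}\eta_\nu\le\frac{\eta_{\nu-1}}{12\sqrt d}.$$
Lemma 3.2(ii), applied with $r_{\nu-1}\ge2$ and $\eta_{\nu-1}$, gives $\|\nabla f(z_j)\|_2\ge\eta_{\nu-1}/2$ for at least $Nr_\nu/(16s)$ indices. So $g$ is visible. By (4.1), some measured derivative of $f$ has modulus at least $\eta_{\nu-1}/(12\sqrt d)$. Both this number and $\theta/4$ are at least $d^{-C\log s}$.

(ii) Since $|D_vf|\le\sqrt d\max_a|\partial_af|$, the values and partial derivatives at the same points are $\kappa\sqrt d$-stable. As $s\le d\le2^{d/2}$, Theorem 3.2(i) gives the term $d\sqrt s$. The term $ds/m$ follows from Lemma 3.3 with $\Lambda=\{0,1\}^d$, $h=\lfloor s/2\rfloor$, $n=(m+1)N$, $B=\sqrt d$ and $\delta=1/\kappa$.

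(iii) Let the directions be $v_1,\dots,v_m$. Cover $[-\sqrt d,\sqrt d]$ by at most $5d^2\kappa$ intervals of length $1/(2s\kappa)$. For small $c$, the assumption gives $(5d^2\kappa)^m\le2^{d/2}$. Hence there is $\Lambda\subset\{0,1\}^d$ with $\#\Lambda\ge2^{d/2}\ge s^2$ on which each $v_t\cdot k$ varies by at most $1/(2s\kappa)$.

If the asserted bound on $N$ fails, apply Lemma 3.3 to the function values, with this $\Lambda$, $h=\lfloor s/2\rfloor$, $B=1$ and $\delta=1/(2\kappa\sqrt d)$. The resulting polynomial $g$ has $\|g\|_2\ge\sqrt2$ and $|g(z_j)|\le\delta$. Moreover,
$$|D_{v_t}g(z_j)|\le\sqrt d\,|g(z_j)|+\frac s{2s\kappa}\le\frac1\kappa.$$
This contradicts (1.1). □

## 5 Conclusion

For bounded degree in each variable and $s\le d$, gradients reduce the number of points needed for uniform recovery from about $ds$ to about $d\sqrt s$, with a nearly polynomial stability constant. No larger saving is possible beyond logarithmic factors. About $\sqrt s$ fresh random directions per point achieve the same count, with a quasi-polynomial stability constant. Three questions remain open.

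- **Larger sparsity.** For $s>d$, Theorem 3.1 gives about $s^{3/2}$ points. This still improves on $ds$ when $s$ is well below $d^2$, but it does not match our lower bound. We conjecture that the correct order is $s+d\sqrt s$, up to logarithmic factors.
- **The stability constant.** Replacing $s^{-C\log\log s}$ by $s^{-C}$ in Lemma 3.1 would make the constant in Theorem 3.1 polynomial for every fixed $q$.
- **Computation.** The decoder (1.2) searches over supports. We do not claim that $\ell_1$ minimization attains our bounds, and we do not know whether a decoder running in time polynomial in $\#\Gamma$ can.
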